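# How far built-in bias correction can go: three series tests for fixed kernels in regression on an interval

Claude

*Autonomous unpublished manuscript*

## Abstract

The limits of the uncorrected kernel bootstrap of McMurry and Politis are determined for fixed design regression on $[0,1]$, with one fixed kernel and nonrandom bandwidths. Suppose $\|r^{(p)}\|_\infty\le A(p)^p$, where $A(p)/p$ is nondecreasing and $A(2p)/A(p)$ is bounded. It is shown that some kernel attains the pointwise minimax rate if and only if $\sum_p p^{q-1}A(p)^{-q}<\infty$, and that valid bootstrap intervals are then available. Here $q=1$ if one bandwidth must serve all interior points, $q=3/2$ if the bandwidth may depend on the point, and $q=2$ if only one prescribed point matters. In particular, no fixed kernel attains the rate $(\log n)/n$ over analytic classes. For analytic functions, flat-top kernels attain $n^{-1}\log n(\log\log n)^\beta$ when $\beta>1/q$, and cannot when $\beta<1/q$. Finally, a nonincreasing global bandwidth gives valid intervals for all analytic functions, with some flat-top kernel, if and only if $\sum h_n/n<\infty$.

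## 1 Introduction

This article asks how much smoothness a kernel estimator can exploit when the data lie in a bounded interval. A kernel of finite order saturates: beyond some point, extra derivatives of the regression function $r$ no longer improve the rate. Infinite order flat-top kernels were designed to avoid this. McMurry and Politis [14, 15] studied them in regression, and showed that the residual bootstrap of Härdle and Bowman [8] then needs no explicit bias correction.

A remark following Theorem 1 of [15] points out a remaining source of bias, the part of the kernel that falls outside the design interval. It suggests that exponentially decaying tails would allow a bandwidth of order $1/\log n$ and a mean square error of order $(\log n)/n$. A flat-top kernel cannot have such tails, since its Fourier transform would be analytic and hence constant. This leaves open whether the rate can be reached in another way and, if not, what can be reached.

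On the whole line there is no obstruction. Flat-top density estimators attain $(\log n)/n$ under exponential decay of the characteristic function, and $1/n$ for band-limited densities [6, 16]. Minimax rates for analytic and infinitely differentiable functions are studied by Ibragimov [9] and Lepski and Levit [12]. On an interval, Bertin, El Kolei and Klutchnikoff [1] give lower bounds for convolution kernels, but these come from the boundary layer in an integrated risk. Our bounds hold at interior points.

The closest analytic results concern how fast a kernel can decay. By Ingham's theorem [10] and the work of Ivanov, Petrushev and Xu [11], a band-limited flat-top kernel can decay like $\exp(-|v|/\log^{1+\varepsilon}|v|)$, and $\varepsilon$ cannot be dropped. In spectral approximation, Tadmor and Tanner [17] obtain exponential accuracy by letting the filter vary. The positive half of our result for a global bandwidth is essentially a consequence of the known decay estimates.

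Those estimates give no lower bound for the estimator, because a kernel needs to be small only where the two ends of the design fall. We show that this distinction changes the answer. With a global bandwidth, a fixed kernel can be rate optimal exactly on the non-quasi-analytic classes of our scale. With a local bandwidth, a kernel having carefully placed near-zeros is rate optimal well into the quasi-analytic range, and at a single point one can go further still. We find the exact limit in each case, over all kernels in $L^1\cap L^2$. The constructions use the Beurling–Malliavin theorem [4]. The lower bounds adapt the ideas behind Beurling's gap theorem [2] and minimum principle [3].

Section 2 describes the estimator and the function classes; Section 3 recalls the bootstrap and states the main theorems; Section 4 gives examples; the proofs are in Section 5.

## 2 Description of the Estimator and the Function Classes

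We observe $Y_i=r(x_i)+\epsilon_i$, $i=1,\dots,n$. Let $I_i$ be the set of points of $[0,1]$ whose nearest design point is $x_i$. The Gasser–Müller estimator [7] is

$$\hat r_h(x)=\sum_{i=1}^n w_iY_i,\qquad w_i=\frac1h\int_{I_i}K\Big(\frac{x-y}{h}\Big)\,dy. \tag{1}$$

**Definition 1** *A kernel is a real function $K\in L^1(\mathbb R)\cap L^2(\mathbb R)$ with $\int K=1$. It is flat-top if $\lambda(s)=\int K(v)e^{isv}dv$ equals 1 near $s=0$. It is a smooth flat-top kernel if, in addition, $\lambda$ is even, infinitely differentiable and compactly supported.*

Smooth flat-top kernels belong to the class used in [15]. Except in the proof of Proposition 1, the kernel does not depend on $n$.

**Assumption 1** *The design satisfies $\int_0^{x_i}f=(i-1/2)/n$ for a positive Lipschitz density $f$ on $[0,1]$.*

**Assumption 2** *The errors are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$.*

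**Assumption 3** *The bandwidths $h_n(x)$ are nonrandom, and $h_n(x)\to0$ and $nh_n(x)\to\infty$ for each $x$.*

No regularity in $n$ or $x$ is required of the bandwidths. Smoothness is measured by the classes

$$\mathcal C_A=\{r\in C^\infty[0,1]:\ \|r\|_\infty\le1,\ \ \|r^{(p)}\|_\infty\le A(p)^p\ \text{ for all }p\ge1\}.$$

**Assumption 4** *The function $A:[1,\infty)\to[1,\infty)$ is such that $A(p)/p$ is nondecreasing and $A(2p)\le2^DA(p)$ for some constant $D$.*

Analytic classes correspond to $A(p)\asymp p$. The following benchmark is of a standard kind (compare [9, 12]), and is proved for completeness.

**Proposition 1** *Under Assumptions 1, 2 and 4, with normal errors, for each $x\in(0,1)$,*

$$\inf_{\tilde r}\sup_{r\in\mathcal C_A}E[\tilde r-r(x)]^2\asymp A(\log n)/n,$$

*where the infimum is over all estimators. The rate is attained by (1) with a kernel that changes with $n$.*

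Accordingly, we call (1) *rate optimal at $x$* if its maximal mean square error over $\mathcal C_A$ is $O(A(\log n)/n)$.

## 3 Limits of Built-in Bias Correction

Fix $x$, put $h=h_n(x)$, and fix $0<\eta<1/2$ and $0<\alpha<1$. The algorithm of [15] uses the same bandwidth throughout.

1. Compute the residuals $Y_i-\hat r_h(x_i)$ for $x_i\in[\eta,1-\eta]$, and center them.
2. Draw $\epsilon_1^*,\dots,\epsilon_n^*$ from these with replacement, and set $Y_i^*=\hat r_h(x_i)+\epsilon_i^*$.
3. Apply (1) to the $Y_i^*$ to obtain $\hat r_h^*(x)$.
4. Report $[\hat r_h(x)-\xi^*_{1-\alpha/2},\ \hat r_h(x)-\xi^*_{\alpha/2}]$, where the $\xi^*$ are bootstrap quantiles of $\hat r_h^*(x)-E^*\hat r_h^*(x)$.

**Definition 2** *The procedure is valid at $(r,x)$ if the coverage tends to $1-\alpha$ and, in the Mallows metric,*

$$d_2\Big(\sqrt{nh}\,[\hat r_h(x)-r(x)],\ \sqrt{nh}\,[\hat r_h^*(x)-E^*\hat r_h^*(x)]\Big)\to_P0.$$

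*It breaks down at $(r,x)$ if, along some subsequence of sample sizes, $|E\hat r_h(x)-r(x)|\ge n^{-o(1)}$ and the coverage tends to zero.*

We distinguish three cases, each with a set $X$ of target points and an exponent $q$.

- **Case I (global bandwidth):** $X=(0,1)$, $h_n$ does not depend on $x$, and $q=1$.
- **Case II (local bandwidth):** $X=(0,1)$, $h_n$ may depend on $x$, and $q=3/2$.
- **Case III (one point):** $X=\{x_0\}$ for a given $x_0\in(0,1)$, and $q=2$.

One kernel must serve all of $X$. In Case III, "almost every $x\in X$" means $x=x_0$.

**Theorem 1** *Under Assumptions 1–4, consider in any of the three cases the series*

$$\sum_{p=1}^\infty\frac{p^{\,q-1}}{A(p)^q}. \tag{2}$$

*(a) If (2) converges, there are a smooth flat-top kernel and bandwidths $h_n(x)\asymp1/A(\log n)$ such that, at every $x\in X$, the estimator is rate optimal and the procedure is valid for every $r\in\mathcal C_A$.*

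*(b) If (2) diverges, then for every kernel and all bandwidths the following holds at almost every $x\in X$. The estimator is not rate optimal at $x$. Moreover, if $1/h_n(x)=O(A(\log n))$, the procedure breaks down at $(r,x)$ for some $r\in\mathcal C_A$ with $r(x)=0$.*

For $q=1$, convergence of (2) is the Denjoy–Carleman condition for non-quasi-analyticity. The next two theorems show that, beyond these limits, even the smoothest functions are of little further help to a flat-top kernel.

**Theorem 2** *Under Assumptions 1–3, let $h_n$ be a global bandwidth.*

*(a) If $h_n$ is nonincreasing and $\sum h_n/n<\infty$, there is a smooth flat-top kernel for which the procedure is valid at every $x\in(0,1)$ and every $r$ analytic on $[0,1]$.*

*(b) If $\sum h_n/n=\infty$ and $K$ is any flat-top kernel, then at every $x$ outside a meagre subset of $(0,1)$ the procedure breaks down for $r(y)=1$ or for $r(y)=y$.*

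**Theorem 3** *Under Assumptions 1–3, consider any of the three cases, and let $\psi_n=\log n\,(\log\log n)^\beta$ with $\beta\ge0$.*

*(a) If $\beta>1/q$, there are a smooth flat-top kernel and bandwidths $h_n(x)\asymp1/\psi_n$ such that, for every $x\in X$ and every $r$ analytic on $[0,1]$, the procedure is valid and the mean square error is $O(\psi_n/n)$.*

*(b) If $\beta<1/q$, then for every flat-top kernel and all bandwidths the following holds at almost every $x\in X$. The mean square error is not $O(\psi_n/n)$ for some entire $r$ with $r(x)=0$. If $1/h_n(x)=O(\psi_n)$, this $r$ can be chosen so that the procedure breaks down.*

**Remark:** The functions causing breakdown do not depend on $n$, so the failure occurs under the fixed-function asymptotics of [15]. In Theorems 1 and 3 they vanish at $x$, so rescaling the weights to sum to one does not remove their bias.

**Remark:** The exponents have a simple explanation. Put $T=1/h$ and $d=(\log n)/T$. The kernel must be very small on stretches of length about $\log n$ around $xT$ and $(x-1)T$. Each such stretch uses about $d^2$ of a finite budget. One point needs two stretches, at cost $d^2$. A global bandwidth needs about $1/d$ stretches, at cost $d$. With a local bandwidth, $x$ determines only the *ratio* of the two locations. Then $N$ stretches can serve about $N^2$ ratios, so $N\approx d^{-1/2}$ and the cost is $d^{3/2}$.

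**Remark:** Data-driven bandwidths are not covered, and Theorem 3 does not decide the borderline $\beta=1/q$.

## 4 Examples

**EXAMPLE I:** For the Gevrey classes $A(p)=p^\theta$, $\theta>1$, all three series converge. For the Denjoy classes $A(p)=p\log^\gamma(e+p)$, the minimax rate is $n^{-1}\log n(\log\log n)^\gamma$, and (2) converges exactly when $\gamma>1/q$; see Table 1.

| | Global bandwidth | Local bandwidth | One point |
|---|---|---|---|
| $\gamma>1$ | yes | yes | yes |
| $2/3<\gamma\le1$ | no | yes | yes |
| $1/2<\gamma\le2/3$ | no | no | yes |
| $0\le\gamma\le1/2$ | no | no | no |

Table 1: Existence of a rate optimal kernel for the Denjoy classes. The analytic case is $\gamma=0$.

**EXAMPLE II:** The bandwidth $h_n=c/\log n$ suggested in [15] has $\sum h_n/n=\infty$, as does $c/(\log n\log\log n)$. By Theorem 2, with either choice every flat-top kernel breaks down on a straight line at a dense set of points, however small $c$ is. The bandwidth $1/\{\log n\log\log n(\log\log\log n)^2\}$ works for all analytic functions with a suitable kernel. These distinctions are asymptotic, and we make no claim about moderate samples.

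## 5 Technical Proofs

The letters $C$ and $\kappa$ denote positive constants that may change from line to line. We write

$$T=1/h,\qquad a=(x-1)T,\qquad b=xT,\qquad \mu=K(v)\,dv-\delta_0,$$

where $\delta_0$ is the unit mass at zero, and

$$B=B_n(r,x)=\int_0^1TK(T(x-y))r(y)\,dy-r(x)=\int_a^b r(x-v/T)\,d\mu(v).$$

### 5.1 Preliminary results

**Lemma 1** *Let $r\in C^1[0,1]$. The bias of $\hat r_h(x)$ is $B+O(\|K\|_1\|r'\|_\infty/n)$. The variance is at most $C\|K\|_2^2/(nh)$, and for fixed $K$ it has exact order $1/(nh)$. If $\sqrt{nh}\,B\to0$, the procedure is valid. If $\sqrt{nh}\,|B|\to\infty$ along a subsequence, the coverage tends to zero along it.*

PROOF: Each cell $I_i$ has length between $\kappa/n$ and $C/n$. This gives the bias formula. By the Cauchy–Schwarz inequality it also gives $\sum w_i^2\le C\|K\|_2^2/(nh)$ and $\max w_i^2=o(1/(nh))$. Choose $v_0$ with $\int_{|v|>v_0}|K|\le1/2$. Only $O(nh)$ cells meet $[x-v_0h,x+v_0h]$, and for large $n$ their weights sum to at least $1/2$. Hence $\sum w_i^2\ge\kappa/(nh)$, and the standardized sum $\sum w_i\epsilon_i$ is asymptotically normal.

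The rest follows the proof in [15]. The mean square error tends to zero uniformly on $[\eta,1-\eta]$. Also, the empirical law of i.i.d. variables with finite variance converges to their law in $d_2$ [5, Lemma 8.4]. So the $d_2$ distance $\Delta_n$ between the law of the centered residuals and the error law is $o_P(1)$. Coupling the errors independently bounds the squared distance in Definition 2 by

$$nh\,(\text{bias})^2+nh\textstyle\sum w_i^2\,\Delta_n^2.$$

With asymptotic normality, this proves validity. Finally, $\sum w_i\epsilon_i$ and the bootstrap quantiles are $O_P((nh)^{-1/2})$ by Chebyshev's inequality, which proves the last claim. $\square$

Assumption 4 implies that $u\le A(u)\le Cu^D$, and that

$$\{2A(u)\}^p\le e^{Cu}A(p)^p\qquad(p,u\ge1). \tag{3}$$

Indeed, $A(p)\ge2A(u)$ for $p\ge2u$. For $p<2u$ we have $2A(u)\le A(2u)\le(4u/p)^DA(p)$ and $p\log(4u/p)\le4u/e$.

Let $\nu$ be a finite real measure whose transform $\hat\nu(s)=\int e^{isv}d\nu(v)$ vanishes on $[-c,c]$. For real $t$ define

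$$F_t(s)=\begin{cases}\int_{(t,\infty)}e^{is(v-t)}d\nu(v),&\operatorname{Im}s\ge0,\\[2pt] -\int_{(-\infty,t]}e^{is(v-t)}d\nu(v),&\operatorname{Im}s\le0.\end{cases}$$

For real $s$, the first expression minus the second equals $e^{-ist}\hat\nu(s)$. By Morera's theorem, $F_t$ is therefore analytic on $\mathcal D_c=\mathbb C\setminus\{s\in\mathbb R:|s|\ge c\}$. It is bounded there by the total variation $\|\nu\|$, and for $t<t'$,

$$\int_{(t,t']}e^{isv}d\nu(v)=e^{ist}F_t(s)-e^{ist'}F_{t'}(s). \tag{4}$$

**Lemma 2** *Let $F$ be analytic on $\mathcal D_c$ with $|F|\le1$. Suppose that $|F|\le e^{-u}$ on the segment $[-\ell,\ell]+iy$, where $u\ge0$, $0<\ell\le c/8$ and $|y|\le y_0$. Then on each compact $\Gamma\subset\mathcal D_c$,*

$$|F|\le\exp\{-\kappa u/\log(c/\ell)\},\qquad\kappa=\kappa(c,y_0,\Gamma)>0.$$

PROOF: Put $w=s-iy$. The disc $|w|<c$ lies in $\mathcal D_c$. The function $g(w)=\log(|w+\sqrt{w^2-\ell^2}|/\ell)\ge0$ is harmonic off the segment and vanishes on it. It is at least $g_1=\log(2c/\ell-1)$ on $|w|=c$, and at most $\log(c/\ell+1)$ on $|w|\le c/2$. The maximum principle gives $\log|F|\le-u(1-g/g_1)$ in the disc. On $|w|\le c/2$ this is at most $-u/\{3\log(c/\ell)\}$. A bounded number of applications of the three circles theorem, along chains of discs in $\mathcal D_c$, carries the bound to $\Gamma$. $\square$

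### 5.2 The constructions

**Lemma 3** *There is an absolute constant $\kappa_0>0$ with the following property. Suppose that $\lambda=1$ on $[-2,2]$, $\|\mu\|\le M$ and $|K|\le Me^{-\Omega}$, where $\Omega\ge0$ is even and 1-Lipschitz. Let $L\ge1$ be an integer and let $T\ge1$. If*

$$\min\{\Omega(xT),\Omega((1-x)T)\}\ge L/\kappa_0\quad\text{and}\quad\|r^{(p)}\|_\infty\le(T/e)^p\ \ (0\le p\le L),$$

*then $|B|\le5MTe^{-L}$.*

PROOF: Take $\nu=\mu$. For $t>0$ and $\operatorname{Im}s=2$,

$$|F_t(s)|\le M\int_0^\infty e^{-\Omega(t)+w-2w}dw=Me^{-\Omega(t)}.$$

The same holds for $t<0$ and $\operatorname{Im}s=-2$. By Lemma 2, $|F_t(s)|\le Me^{-\kappa_0\Omega(t)}$ for $|s|\le1$ and $t\neq0$.

Write $F_t(s)=\sum_pg_p(t)(is)^p$. Cauchy's inequalities give $|g_p|\le M$ everywhere, and $|g_p|\le Me^{-L}$ at $a$ and $b$. By (4), $d_tF_t+isF_t\,dt=-d\mu(t)$. Comparing coefficients, $dg_0=-d\mu$ and $g_p'=-g_{p-1}$ for $p\ge1$. With $\varphi(v)=r(x-v/T)$, repeated integration by parts yields

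$$B=-\Big[\sum_{p<L}\varphi^{(p)}g_p\Big]_a^b+\int_a^b\varphi^{(L)}g_{L-1}\,dv.$$

Since $|\varphi^{(p)}|\le e^{-p}$, the bound follows. $\square$

We use the Beurling–Malliavin theorem [4] in the following form; see [13]. *If $\Omega\ge0$ is Lipschitz on $\mathbb R$ and $\int\Omega(t)(1+t^2)^{-1}dt<\infty$, then for each $\delta>0$ there is a nonzero $\phi_0\in L^2$ with spectrum in $[-\delta,\delta]$ and $|\phi_0|\le e^{-\Omega}$.*

**Lemma 4** *For every even $\Omega$ as in that theorem, there is a smooth flat-top kernel with $\lambda=1$ on $[-2,2]$ and $|K|\le Ce^{-\Omega}$.*

PROOF: Apply the theorem to $\Omega(t)+\sqrt{1+|t|}$ with $\delta=1/2$. A translation changes the bound only by a constant factor, so we may assume $\phi_0(0)\ne0$. Put

$$\phi(v)=\frac{|\phi_0(v)|^2+|\phi_0(-v)|^2}{2|\phi_0(0)|^2},\qquad K(v)=\phi(v)\,\frac{\sin3v}{\pi v}.$$

The function $\phi$ is even, has spectrum in $[-1,1]$, and satisfies $\phi(0)=1$. Thus $\lambda$ equals 1 on $[-2,2]$ and vanishes outside $[-4,4]$. It is smooth because $K$ decays faster than any power. $\square$

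PROOF OF PROPOSITION 1: Write $\operatorname{sinc}v=(\sin v)/v$ and $L=\lceil\log n\rceil$. The kernel $\operatorname{sinc}^L(v/L)\sin(3v)/(\pi v)$ has bounded $L^2$ norm. It satisfies the conditions of Lemma 3 with $\Omega(v)=L\log^+(|v|/L)$ and $M=O(L)$. Take $T=C_xA(L)$ with $C_x$ large. By Lemmas 1 and 3, the bias is $O(LT/n)$ uniformly over $\mathcal C_A$, and the variance is $O(T/n)$.

For the lower bound, take $T=A(\delta\log n)$ and $r_1(y)=\sqrt{T/n}\operatorname{sinc}(T(y-x))$. Since $\|r_1^{(p)}\|_\infty\le\sqrt{T/n}\,T^p$, inequality (3) shows that $r_1\in\mathcal C_A$ for small fixed $\delta$ and large $n$. Also $\sum r_1(x_i)^2=O(1)$, so the laws under $0$ and $r_1$ have bounded Kullback–Leibler divergence. The two-point bound gives a risk of at least $\kappa r_1(x)^2\asymp A(\log n)/n$. $\square$

PROOF OF THEOREM 1(a): Put $S_j=A(2^j)$ and $d_j=2^j/S_j\le1$. By condensation, (2) converges if and only if $\sum d_j^q<\infty$. Choose $\omega_j\to\infty$ with $\sum\omega_j^5d_j^q<\infty$, and put $H_j=\omega_j2^j$ and $\delta_j=d_j^{1/2}$. Define

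$$Z_j=\begin{cases}[S_j/\omega_j,\infty)&\text{in Case I},\\ [S_j,e^{\delta_j}S_j]\cup\{e^{-p\delta_j}S_j:\ p=1,\dots,\lfloor\delta_j^{-1}\log\omega_j\rfloor\}&\text{in Case II},\\ \{x_0S_j,(1-x_0)S_j\}&\text{in Case III}.\end{cases}$$

Since $\omega_j^2d_j\to0$, there is $j_0$ such that $\min Z_j\ge S_j/\omega_j\ge2H_j$ for $j\ge j_0$. Hence

$$\Omega(t)=\sup_{j\ge j_0}\{H_j-\operatorname{dist}(|t|,Z_j)\}_+$$

is finite, even and 1-Lipschitz. A component $[z,z']$ of $Z_j$ contributes at most

$$CH_j(1/z-1/z')+CH_j^2/z^2$$

to $\int\Omega(t)(1+t^2)^{-1}dt$. In each case the contribution of $Z_j$ is therefore at most $C\omega_j^5d_j^q$. For instance, in Case II the interval contributes $O(\omega_j^2d_j^{3/2})$, and each of the at most $d_j^{-1/2}\log\omega_j$ points contributes $O(\omega_j^4d_j^2)$. So the integral is finite. Let $K$ be the kernel of Lemma 4.

For each $x\in X$ and all large $j$, there is $T_j(x)\in[S_j,2eS_j]$ such that $xT_j(x)$ and $(1-x)T_j(x)$ both lie in $Z_j$. In Cases I and III take $T_j=S_j$. In Case II, by symmetry assume $x\ge1/2$, and take

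$$T_j(x)=\frac{e^{-p\delta_j}S_j}{1-x},\qquad p=\Big\lfloor\delta_j^{-1}\log\frac{x}{1-x}\Big\rfloor.$$

Then $xT_j(x)\in[S_j,e^{\delta_j}S_j]$, and $(1-x)T_j(x)\in Z_j$ once $\omega_j\ge x/(1-x)$.

Given $n$, let $L=\lceil\log n\rceil$, let $j$ be the least integer with $2^j\ge eL$, and put $h_n(x)=1/T_j(x)$. Then $eA(L)\le T\le CA(\log n)$, and $H_j\ge L/\kappa_0$ for large $n$. Lemma 3 gives $B=O(T/n)$ uniformly over $\mathcal C_A$, and Lemma 1 completes the proof. $\square$

PROOF OF THEOREM 2(a): Put $n_j=2^{2^j}$, $S_j=1/h_{n_j}$ and $d_j=2^j/S_j$. By monotonicity, $d_j\le C\sum_{n_{j-1}<n\le n_j}h_n/n$, so $\sum d_j<\infty$. Construct $K$ as in Case I above.

For $n_j\le n<n_{j+1}$ we have $T\ge S_j$ and $L=\lceil\log n\rceil\le2^{j+1}$. Thus $T/L\to\infty$, and $xT,(1-x)T\in Z_j$ for large $n$. An analytic $r$ satisfies $\|r^{(p)}\|_\infty\le C_r^{p+1}p!\le C_r(T/e)^p$ for $p\le L$ and large $n$. Lemma 3 gives $\sqrt{nh}\,B=O((nh)^{-1/2})\to0$. $\square$

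PROOF OF THEOREM 3(a): Take $A(p)=p\log^\beta(e+p)$, so that (2) converges. Every analytic function is a constant multiple of a member of $\mathcal C_A$. The bound $B=O(T/n)$ from the proof of Theorem 1(a) therefore applies. $\square$

### 5.3 The lower bounds

Let $\nu\ne0$ be a finite real measure whose transform vanishes near zero, and let $[-c,c]$ be the *largest* symmetric interval on which it vanishes. Let

$$\Gamma=[-ic,ic]\cup[ic,4c+ic]\cup[-ic,4c-ic]\subset\mathcal D_c.$$

Given constants $C_*,\kappa_*>0$, call a real number $t$ *$m$-quiet* if $\sup_\Gamma|F_t|\le C_*e^{-\kappa_*m}$. The next lemma shows that quiet points are scarce. Unlike Beurling's gap theorem, it does not require $\nu$ itself to vanish, or even to be small, near these points.

**Lemma 5** *There are $m_0$ and a summable sequence $\theta_k\ge0$, depending only on $\nu,C_*,\kappa_*$, with the following property. If $m_0\le m\le2^k$, and $[-2^{k+1},2^{k+1}]$ contains $N$ points that are $m$-quiet and at mutual distances at least $m$, then*

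$$N(m/2^k)^2\le\theta_k.$$

PROOF: Dividing $\nu$ by a constant, assume $\|\nu\|\le1$ and $C_*\le1$. For $\operatorname{Im}z\ge0$ put

$$G(z)=\int_c^\infty\hat\nu(s)e^{i(s-c)(z+i)}ds,\qquad U=-\log|G|.$$

Then $|G|\le1$ and $G\not\equiv0$, so $U$ is nonnegative and superharmonic. Define

$$Q(S)=\{|\operatorname{Re}z|<S,\ 0<\operatorname{Im}z<S\},\qquad\rho(S)=\inf_{z\in Q(S)}\frac{U(z)}{\operatorname{Im}z}.$$

The function $\rho$ is finite and nonincreasing, and it tends to zero. Otherwise $e^{-i\delta z}G(z)$ would be bounded in the upper half-plane for some $\delta>0$. It is also in $L^2(\mathbb R)$, so the Paley–Wiener theorem would give $\hat\nu=0$ on $[c,c+\delta]$. Since $\nu$ is real, this contradicts the maximality of $c$.

*Step 1: a quiet point makes $U$ large on a segment.* Let $t$ be $m$-quiet, let $\tau=m\min\{1/2,\kappa_*/(4c)\}$, and let $w\in[-\tau,\tau]$. The jump relation for $F_t$ gives

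$$G(-t+w+i\tau)=e^{ict}\int_0^\infty[F_t(s+i0)-F_t(s-i0)]\,e^{(s-c)(iw-\tau-1)}ds.$$

Move the two integrals to the paths that run from $0$ to $\pm ic$ and then horizontally to infinity. On these paths the exponential has modulus at most $\exp\{c\tau-(\operatorname{Re}s-c)(\tau+1)\}$. On $\Gamma$, which has length $10c$, we have $|F_t|\le e^{-4c\tau}$. On the remaining parts, $|F_t|\le1$ and $\operatorname{Re}s\ge4c$. Hence

$$|G(-t+w+i\tau)|\le(10ce^c+2)e^{-2c\tau}\le e^{-c\tau}$$

if $m_0$ is large. Put $S=2^k$. We conclude that $U\ge c\tau$ on $N$ nonoverlapping horizontal segments of length $2\tau$, at height $\tau\le S/2$, all within $|\operatorname{Re}z|\le3S$.

*Step 2: these segments increase $\rho$.* Enlarge $m_0$ so that $\rho(4S)\le c/2$. The superharmonic function $V(z)=U(z)-\rho(4S)\operatorname{Im}z$ is nonnegative on $Q(4S)$, and is at least $c\tau/2$ on the segments.

Consider the rectangle $(-4S,4S)\times(\tau,\tau+3S)\subset Q(4S)$. Its Poisson kernel, from any point of $[-2S,2S]+iS$ to the part $|\operatorname{Re}z|\le3S$ of its base, is at least $\kappa_1/S$. Here $\kappa_1>0$ is absolute, by scaling and compactness. Thus

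$$V\ge\kappa_1cN\tau^2/S\quad\text{on }[-2S,2S]+iS.$$

The minimum principle in $(-2S,2S)\times(0,S)$ now gives

$$V(z)\ge\frac{\kappa_1cN\tau^2}{S}\cos\Big(\frac{\pi\operatorname{Re}z}{4S}\Big)\sinh\Big(\frac{\pi\operatorname{Im}z}{4S}\Big).$$

On $Q(S)$ the right side is at least $\frac12\kappa_1cN(\tau/S)^2\operatorname{Im}z$. Therefore

$$N(m/2^k)^2\le C\{\rho(2^k)-\rho(2^{k+2})\}=:\theta_k,$$

and $\sum\theta_k$ telescopes. $\square$

**Lemma 6** *In the setting of Lemma 5, let $m_0\le m\le2^k$ and $d=m/2^k$. Let $\mathcal E'\subset(0,1)$ be nonempty, with outer measure $|\mathcal E'|$. Suppose that each $x\in\mathcal E'$ has a number $T(x)\in[2^k,2^{k+1}]$ for which $xT(x)$ and $(x-1)T(x)$ are $m$-quiet. Then*

$$|\mathcal E'|^{2-q}d^q\le3\theta_k$$

*for $q=2$ (with $0^0=1$) and $q=3/2$. If $T(x)$ is constant, this also holds for $q=1$.*

PROOF: Among all the points $xT(x)$ and $(x-1)T(x)$, choose a maximal subset with mutual distances at least $m$. Its size $N\ge1$ satisfies $Nd^2\le\theta_k$, which settles $q=2$. Every one of the original points is within $m$ of a chosen point. If $T$ is constant, it follows that $|\mathcal E'|\le2Nd$, which settles $q=1$.

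In general, assign to each $x$ a pair of chosen points within $m$ of its $a$ and $b$. If $x$ and $x'$ receive the same pair, then $|b-b'|\le2m$ and $|T-T'|\le4m$. Hence $|x-x'|=|b/T-b'/T'|\le6d$. It follows that $|\mathcal E'|\le6N^2d$, which settles $q=3/2$. $\square$

PROOF OF THEOREM 1(b): Let $X_0$ be the set of $x\in X$ at which $1/h_n(x)=O(A(\log n))$ and no $r\in\mathcal C_A$ with $r(x)=0$ causes breakdown. By Lemma 1, $X_0$ contains every point of rate optimality. We assume that $X_0$ has positive outer measure (is nonempty, in Case III), and show that (2) converges.

*Step 1: uniformity.* Fix $x\in X_0$. For each $r\in\mathcal C_A$ with $r(x)=0$ there is $\delta>0$ such that $B_n(r,x)=O(n^{-\delta})$, since otherwise Lemma 1 gives breakdown. These $r$ form the unit ball of a Banach space. That space is thus the union over integers $R$ of the closed, convex, symmetric sets

$$\{r:\ |B_n(r,x)|\le Rn^{-1/R}\text{ for all }n\}.$$

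By Baire's theorem, one of them contains a ball about zero.

By countable subadditivity, there are then an integer $R$ and a set $\mathcal E\subset X_0\cap[1/R,1-1/R]$ of positive outer measure (nonempty, in Case III) on which the following holds. For $x\in\mathcal E$, $n\ge R$, and $r\in\mathcal C_A$ with $r(x)=0$,

$$|B_n(r,x)|\le Rn^{-1/R},\qquad T\le RA(\log n),\qquad|\mu((a,b])|\le1/4. \tag{5}$$

The last condition can be included because $h_n(x)\to0$ and $\mu(\mathbb R)=0$. From now on, constants do not depend on $x\in\mathcal E$.

*Step 2: exponential test functions.* Put $W(s)=\int_a^be^{isv}d\mu(v)$. The function $r(y)=e^{isT(x-y)}-1$ vanishes at $x$ and has $B=W(s)-W(0)$. Let $u$ be large, and suppose that

$$|\operatorname{Re}s|\le A(u)/T,\qquad|\operatorname{Im}s|\le u/T. \tag{6}$$

By (3), the real and imaginary parts of $r$ lie in $e^{C_1u}\mathcal C_A$ for a constant $C_1$. Choose $n=\lceil e^{R(C_1+2)u}\rceil$. Then (5) gives $T\le C_2A(u)$ and, on the rectangle (6),

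$$|W(s)-W(0)|\le e^{-u},\qquad|W(s)|\le1/2. \tag{7}$$

Letting $u\to\infty$ at one $x\in\mathcal E$ shows that $\hat\mu=0$ on $[-1/C_2,1/C_2]$. So $K$ must be flat-top, and we may take $\nu=\mu$ in Lemmas 5 and 6.

Approximating $K$ in $L^1$ by a step function shows that there is $s_0>0$ with $|\int_a^bK(v)e^{is_0v}dv|\le1/4$ for all $a<b$. Then $|W(s_0)|\ge3/4$, so $s_0$ lies outside (6). Thus

$$A(u)/s_0\le T\le C_2A(u). \tag{8}$$

*Step 3: both endpoints are quiet.* By (4), $F_a(s)=e^{-isa}W(s)+e^{isT}F_b(s)$. On the upper edge of (6) this gives

$$|F_a(s)|\le e^{-(1-x)u}+\|\mu\|e^{-u}\le Ce^{-u/R}.$$

In the same way, $|F_b(s)|\le e^{-xu}+\|\mu\|e^{-u}\le Ce^{-u/R}$ on the lower edge. These edges have half-length at least $1/C_2$ and lie within $s_0$ of the real axis. By Lemma 2, $a$ and $b$ are $u$-quiet, with $C_*$ and $\kappa_*$ independent of $x$ and $u$.

*Step 4: summation.* Take $u=2^j$, and let $S_j=A(2^j)$ and $d_j=2^j/S_j$. By (8), the values of $T$ for $x\in\mathcal E$ fall in a bounded number of intervals $[2^k,2^{k+1}]$, each with $2^k\asymp S_j$. One of them, with index $k(j)$, corresponds to a nonempty set $\mathcal E'$ with $|\mathcal E'|\ge\kappa|\mathcal E|$. Lemma 6, with $m=\min(2^j,2^{k(j)})\asymp2^j$, gives

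$$d_j^q\le C\theta_{k(j)}$$

for large $j$. Since $S_{j+1}\ge2S_j$, each value of $k(j)$ occurs a bounded number of times. Hence $\sum d_j^q<\infty$, and (2) converges. $\square$

PROOF OF THEOREM 3(b): If $1/h_n(x)$ is not $O(\psi_n)$, the variance is not $O(\psi_n/n)$. So let $X_0$ be the set of $x\in X$ at which $1/h_n(x)=O(\psi_n)$ and no real entire $r$ with $r(x)=0$ causes breakdown. Suppose that it has positive outer measure (is nonempty, in Case III).

Apply Step 1 of the preceding proof in the Fréchet space of these entire functions. We obtain (5) with its first two bounds replaced by

$$|B_n(r,x)|\le Rn^{-1/R}\max_{|z-x|\le R}|r(z)|,\qquad T\le R\psi_n.$$

Replace (6) by the square $|\operatorname{Re}s|,|\operatorname{Im}s|\le u/T$. For such $s$, the real and imaginary parts of the test function extend to entire functions bounded by $e^{2Ru}+1$ on $|z-x|\le R$. So (7) holds on the square for $n=\lceil e^{Cu}\rceil$, and (8) becomes

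$$u/s_0\le T\le Cu(\log u)^\beta.$$

The kernel is flat-top by hypothesis. Step 3 therefore applies, now with edges of half-length at least $\kappa(\log u)^{-\beta}$. For $u=2^j$, Lemma 2 shows that $a$ and $b$ are $m$-quiet with $m=2^j/\log j$.

The values of $T$ fall in $O(\log j)$ dyadic intervals. So there are an index $k(j)$ with $|k(j)-j|\le C\log j$ and a corresponding nonempty set $\mathcal E'$ with $|\mathcal E'|\ge\kappa|\mathcal E|/\log j$. For large $j$ we have $\kappa j^{-\beta}/\log j\le m/2^{k(j)}\le1$. Lemma 6 gives

$$\theta_{k(j)}\ge\kappa j^{-q\beta}(\log j)^{-2}.$$

For $J\le j\le2J$, the index $k(j)$ takes at least $\kappa J/\log J$ distinct values. Thus $\sum\theta_k\ge\kappa J^{1-q\beta}(\log J)^{-3}$ for all large $J$. Since $q\beta<1$, this contradicts Lemma 5. $\square$

PROOF OF THEOREM 2(b): Let $\mathcal N=\{n:h_n\ge n^{-1/2}\}$. The other $n$ contribute a finite amount to $\sum h_n/n$. Let $B^0_n(x)$ and $B^1_n(x)$ be the values of $B$ for $r(y)=1$ and $r(y)=y$. They are continuous in $x$, so the sets

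$$X_R=\{x:\ |B_n^0(x)|+|B_n^1(x)|\le Rn^{-1/R}\text{ for all }n\in\mathcal N\}$$

are closed in $(0,1)$. By Lemma 1, one of the two functions causes breakdown at each $x\notin\bigcup_RX_R$. It therefore suffices to show that no $X_R$ contains an interval $[x',x'']$ with $x'<x''$. Suppose that one does.

Put $g(t)=\mu((t,\infty))$ and $\bar g(x)=T^{-1}\int_a^bg$. Direct calculation gives

$$B_n^0=g(a)-g(b),\qquad B_n^1=g(a)-\bar g,\qquad\bar g'=-B_n^0.$$

So $g(xT)=B_n^1-B_n^0+\bar g$ oscillates by at most $3Rn^{-1/R}$ as $x$ ranges over $[x',x'']$. The function $\chi(t)=\mu((t,t+1])$ thus satisfies

$$|\chi|\le3Rn^{-1/R}\quad\text{on }[x'T,\,x''T-1],\qquad n\in\mathcal N.$$

Take $\nu=\chi(t)\,dt$. Its transform $\hat\mu(s)\int_{-1}^0e^{ist}dt$ vanishes near zero, but not identically. For $x'T\le t\le(x'+x'')T/2$ and $\operatorname{Im}s=1$,

$$|F_t(s)|\le3Rn^{-1/R}+\|\mu\|e^{1-(x''-x')T/2}.$$

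Let $2^k\le T<2^{k+1}$ and $m=\min(\log n,2^k)$. By Lemma 2, all these $t$ are $m$-quiet, with constants independent of $n$. At least $\kappa2^k/m$ of them are at mutual distances at least $m$. So Lemma 5 gives $m/2^k\le C\theta_k$ for large $n\in\mathcal N$.

Since $\theta_k\to0$, this means that $\log n\le C2^k\theta_k$ for all large $n\in\mathcal N$. Those $n$ with a given value of $k$ therefore contribute at most $2^{-k}(1+C2^k\theta_k)$ to $\sum h_n/n$. These bounds are summable in $k$, which contradicts the hypothesis. $\square$
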